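# A Short Proof that Level-1 Phylogenetic Networks for Languages Can Be Estimated Consistently

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2023, Warnow, Evans, and Nakhleh showed that, under their model of linguistic character evolution, the unrooted topology of a level-1 phylogenetic network can be estimated consistently in polynomial time when every cycle has at least six vertices. Their argument builds an auxiliary tree with an algorithm of Gambette, Berry, and Paul, locates the contact edge of each cycle, and then orders the cycle. Here, we replace these three stages by one elementary lemma: the connected components of a graph on ordered pairs of languages list the branch points and cycles of the network, with each cycle already in order. The proof is self-contained and allows cycles of length four and five. We also deduce the theorem for the original estimator, and show that the same lemma finds the root.

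## 1 Introduction

Languages inherit traits from their ancestors and borrow traits from their neighbors. Both processes can be represented by a genetic tree with added contact edges [9]. Warnow, Evans, Ringe, and Nakhleh [13] introduced a stochastic model of character evolution on such networks, and Warnow, Evans, and Nakhleh [12] adapted it into the WERN 2023 model. The main result of [12], its Theorem 2, concerns level-1 networks (those with vertex-disjoint cycles) whose cycles have length at least six. It says that a quartet-based method, *QBTE*, runs in polynomial time and is statistically consistent for the unrooted topology.

The proof in [12] has three combinatorial stages. It takes from [6] the construction of the SN-tree, whose polytomies stand for the cycles. It then finds the contact edge of each cycle by counting quartet trees. Finally, it orders the other vertices of the cycle and reattaches the ends of the contact edge.

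Work on biological networks often divides the problem in a similar way. The tree obtained by contracting the cycles is identified first [1], and the circular orders afterwards [10]; Dai and Molloy [3] carry out the second step by voting and sorting. Frohn et al. [4] instead insert the leaves one at a time, and Warnow, Tabatabaee, and Evans [14] treat SNP data for cycles of length at least five. The closest work to ours is that of Keijsper and Pendavingh [7], discussed in Section 3.2.1.

In this article, we show that the stages need not be separated. Fix a language $\rho$, and imagine the others listed in their order around a planar drawing of the network, starting from $\rho$. A quartet tree $ab|c\rho$ says that $a$ precedes $c$ exactly when $b$ does, so we link the pairs $(a,c)$ and $(b,c)$. Lemma 1 shows that the resulting classes of pairs spell out the network. Its proof consists of one observation about disjoint paths and one about widening an interval. It needs no SN-tree, no search for contact edges, no linear algebra, and no earlier reconstruction theorem.

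Section 2 describes the model. Section 3 proves the lemma and states the main theorem, first for a simpler estimator and then for *QBTE* itself. Section 4 treats the root, and Sections 5 and 6 discuss limitations and open questions. The theorems are deduced in the appendix.

## 2 Mathematical Foundations

### 2.1 Basic terminology

As in [12], the rooted network $N_r$ consists of a rooted binary tree on a set $\mathcal L$ of $n\ge4$ languages, together with bidirectional contact edges. A contact edge joins two new vertices that subdivide tree edges, neither being an ancestor of the other. The cycles are vertex-disjoint. Each has one contact edge, whose ends are its *bottom nodes*. Forgetting directions and suppressing the root gives the *unrooted topology* $N$, in which every non-leaf vertex has degree three. Cycle lengths are measured in $N$.

A character either ignores a contact edge or is borrowed across it in one direction. In the second case, the genetic edge entering the recipient goes unused. We therefore call the contact edge and its two neighbors on the cycle *optional*. The *trees contained in $N$* are obtained by deleting one of the three optional edges from each cycle.

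A tree displays the quartet tree $ab|cd$ if some edge separates $a,b$ from $c,d$; equivalently, the path from $a$ to $b$ shares no vertex with the path from $c$ to $d$. We write $Q(N_r)$ for the set of quartet trees displayed by contained trees.

A *blob* is a cycle, or a non-leaf vertex that lies on no cycle. Contracting the cycles turns $N$ into a tree whose internal nodes are the blobs, called the *tree of blobs*.

### 2.2 The model

The input consists of $M$ independent and identically distributed characters. We use only the following two properties of the WERN 2023 model, which are also the ones used in [12].

- **(A1)** Each character evolves down a contained tree. The non-homoplastic states are known. Each arises at most once, so the vertices carrying it form a connected subtree.
- **(A2)** If an edge of a contained tree divides the leaves into $A$ and $A'$, then with positive probability a character has one non-homoplastic state throughout $A$ and another throughout $A'$.

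The event in (A2) occurs when a character follows that tree, starts in a non-homoplastic state, and changes just once, to a new such state, at a point separating $A$ from $A'$. Let $p>0$ be the least of the finitely many probabilities in (A2). An estimator is *statistically consistent* if it is correct with probability tending to $1$ as $M\to\infty$.

## 3 Constructing the unrooted network topology

### 3.1 Constructing $Q(N_r)$

The *Quartet Tree Calculator* (*QTC*) of [12] records $ab|cd$ whenever some character has one non-homoplastic state at $a,b$ and a different one at $c,d$. The following is a form of Theorem 1 of [12]; the appendix repeats its short argument.

**Theorem 1.** *The output $Q$ of QTC equals $Q(N_r)$ with probability at least $1-n^4(1-p)^M$.*

### 3.2 *Pair-Graph Estimator*

Fix any leaf $\rho$ and put $X=\mathcal L\setminus\{\rho\}$. The *pair graph* of a set $Q$ of quartet trees has as its vertices the ordered pairs of distinct elements of $X$. For each $ab|c\rho\in Q$, it has an edge joining $(a,c)$ to $(b,c)$ and an edge joining $(c,a)$ to $(c,b)$.

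For example, a cycle carrying the leaves $\rho,1,2,3$ in that order gives the quartet trees $12|3\rho$ and $23|1\rho$. One component of the pair graph is $\{(1,2),(1,3),(2,3)\}$, which is the order $1<2<3$. The other component is its reverse.

#### 3.2.1 Keijsper and Pendavingh's algorithm

The pair graph is not new. Keijsper and Pendavingh [7] turn each quartet tree containing a fixed leaf into a two-variable equation over $GF(2)$, and our edges are these equations. The same forcing of ordered pairs appears in Gallai's work on transitive orientations [5] and McConnell's work on the consecutive-ones property [8].

The fixed-leaf theorem of [7] assumes that $ab|c\rho$ is supplied whenever the undirected graph $N$ has the two disjoint paths. In general, $Q(N_r)$ lacks some of these quartet trees. For the larger input, Lemma 1 is essentially a restatement of the description of the solution space in [7], obtained there through an affine space of cyclic orderings, an induction on leaves, and a case check on five leaves. Our contribution is a direct determination of the components, for which $Q(N_r)$ suffices.

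#### 3.2.2 The components of the pair graph

Hang the tree of blobs from $\rho$, and consider a blob $B$. The edges leaving $B$ lead to nonempty sets of leaves $L_0,L_1,\dots,L_m$ that partition $\mathcal L$, with $\rho\in L_0$. Let $v_i$ be the vertex of $B$ from which the edge towards $L_i$ leaves.

If $B$ is a single vertex, then $m=2$ and $v_0=v_1=v_2$. If $B$ is a cycle, we number its vertices in cyclic order, in either direction, and write $e_s=v_sv_{s+1}$ for $0\le s\le m$, where $v_{m+1}=v_0$. In both cases, put
$$L[i,j]=L_i\cup\dots\cup L_j,\qquad R_B=\bigcup_{1\le i<j\le m}L_i\times L_j .$$
The *reverse* of a set of pairs is obtained by exchanging the entries of each pair.

**Lemma 1.** *The connected components of the pair graph of $Q(N_r)$ are the sets $R_B$ and their reverses, as $B$ ranges over the blobs of $N$.*

*Proof.* Two leaves of $X$ have a unique lowest common ancestor in the tree of blobs, so these sets partition the vertices of the pair graph. Reversal is an automorphism of that graph. It therefore suffices to prove two statements about each $R_B$.

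*No edge leaves $R_B$.* Let $(a,c)\in L_i\times L_j$ with $1\le i<j\le m$, and let $(b,c)$ be a neighbor. Then $N$ has disjoint paths from $a$ to $b$ and from $c$ to $\rho$. The second path contains $v_j$ and $v_0$, whose removal separates $L[1,j-1]$ from all other leaves. Hence $b\in L[1,j-1]$, and $(b,c)\in R_B$. Symmetrically, a neighbor $(a,b)$ has $b\in L[i+1,m]$ and lies in $R_B$.

*$R_B$ is connected.* Call a set of leaves a *cluster* if it is the set cut off from $\rho$ by an edge of some contained tree. By the definition of the pair graph, we stay in the same component when we move one entry of a pair within a cluster that avoids the other entry. The sets $L_1,\dots,L_m$ are clusters, so each $L_i\times L_j$ is connected. It remains to link it to $L_1\times L_m$.

We may assume $(i,j)\ne(1,m)$, so $B$ is a cycle. Among its three optional edges, choose an edge $e_s$ other than $e_{i-1}$ and $e_j$. Deleting $e_s$ leaves the paths $v_1\cdots v_s$ and $v_m\cdots v_{s+1}$ hanging from $v_0$ (one may be empty). The leaves attached to any final segment of either path form a cluster.

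- If $s<i-1$, the cluster $L[s+1,i]$ lets us move the first entry into $L_{i-1}$.
- If $s>j$, the cluster $L[j,s]$ lets us move the second entry into $L_{j+1}$.
- If $i\le s<j$, the clusters $L[1,s]$ and $L[s+1,m]$ let us move the first entry into $L_1$ and then the second into $L_m$.

In each case $j-i$ increases, so repeating the step brings us to $L_1\times L_m$. ∎

#### 3.2.3 *PGE*: constructing the unrooted network topology

The *Pair-Graph Estimator* (*PGE*) reads the network off the components.

- **Components.** Compute the quartet trees of *QTC* that contain $\rho$, and find the components of their pair graph. Of each component and its reverse, keep one.
- **Lists.** For each kept component $R$, group the leaves $x$ occurring in it by the number of $y$ with $(y,x)\in R$. List the groups as $L_1,\dots,L_m$ in increasing order of that number.
- **Output.** For each list, draw a vertex $v_0=v_1=v_2$ if $m=2$, and a cycle $v_0v_1\cdots v_m$ if $m\ge3$. For $i\ge1$, join $v_i$ to the leaf $x$ if $L_i=\{x\}$, and otherwise to the vertex $v_0$ of the list whose union is $L_i$. Join $\rho$ to the vertex $v_0$ of the list whose union is $X$.

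The method reports failure if there are more than $2n$ components, or if an instruction cannot be carried out unambiguously.

**Theorem 2.** *Under the WERN 2023 model on a level-1 network whose cycles have length at least four, PGE returns $N$ with probability at least $1-n^4(1-p)^M$, and so is statistically consistent. Its running time is $O(Mn^3)$.*

### 3.3 The original estimator

Theorem 2 already gives consistent estimation in polynomial time for every network covered by [12]. Since the theorem there names a particular method, we also prove it for that method. *QBTE* applies two steps to the output $Q$ of *QTC*.

- **Step 1.** Call a bipartition $A|A'$ of the leaves *clean* if, for all distinct $a,c\in A$ and distinct $b,d\in A'$, the set $Q$ contains $ac|bd$ and no other tree on these four leaves. Compute the SN-tree, which is the most resolved tree whose bipartitions are all clean.
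- **Step 2.** At each polytomy (node of degree at least four), label every branch by one of its leaves. Declare a label to be a bottom label if it belongs to no set of four labels with just one tree in $Q$. Using $Q$, arrange the other labels along a path and add a bottom label at each end. Join the ends to form the cycle that replaces the polytomy.

**Theorem 3** (Theorem 2 of [12]). *Under the WERN 2023 model on a level-1 network whose cycles have length at least six, QBTE is a polynomial-time, statistically consistent estimator of $N$.*

Both theorems are proved in the appendix.

## 4 Rooting the network

To locate the root, [12] takes as further input the homoplasy-free phonological characters, and assumes that they have positive probability. These characters have ancestral state $0$ and change to $1$ at most once. We read this assumption in the same way as (A2).

- **(A3)** For every edge of every rooted contained tree, with positive probability a character is phonological, is homoplasy-free, and has state $1$ at exactly the leaves below that edge.

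No separate rooting algorithm is then needed. The proto-language, in which all these characters have state $0$, can play the part of $\rho$.

**Corollary 1.** *If (A3) holds in addition to the hypotheses of Theorem 3, then the rooted network $N_r$ has a polynomial-time, statistically consistent estimator.*

## 5 Practical considerations

*PGE* does not need all of $Q(N_r)$. Any subset that keeps each $R_B$ connected gives the same output. On the other hand, one false quartet tree can merge two components, so the method remains sensitive to violations of the model.

The bound of four in Theorem 2 is best possible for a method that sees only $Q(N_r)$, since contracting a triangle changes no quartet tree. For cycles of length four and five we recover the unrooted topology, but make no claim about which edge is the contact edge.

Theorem 2 also holds if some contacts permit borrowing in only one direction. Such a cycle has two optional edges, and they are adjacent. The edges $e_{i-1}$ and $e_j$ in the proof of Lemma 1 are not adjacent, so $e_s$ can still be chosen.

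## 6 Future Work

The edges of the pair graph can be weighted by the number of characters supporting them. It would be useful to know whether clustering this weighted graph gives a consistent method that tolerates some undetected homoplasy. Another question is what the components reveal about networks whose cycles overlap.

## Appendix

We recall each statement and give its proof.

**Theorem 1.** *The output $Q$ of QTC equals $Q(N_r)$ with probability at least $1-n^4(1-p)^M$.*

*Proof.* If a character causes $ab|cd$ to be recorded, then by (A1) its two states occupy disjoint subtrees of a contained tree. That tree displays $ab|cd$, so $Q\subseteq Q(N_r)$. Conversely, by (A2), each character records any given member of $Q(N_r)$ with probability at least $p$. There are fewer than $n^4$ members, and a union bound finishes the proof. ∎

**Theorem 2.** *If all cycles have length at least four, PGE returns $N$ with probability at least $1-n^4(1-p)^M$. Its running time is $O(Mn^3)$.*

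*Proof.* By Theorem 1, it suffices to show that the output is $N$ when $Q=Q(N_r)$. By Lemma 1, there is then one kept component for each of the at most $n-2$ blobs $B$. Reversing the numbering of $B$ if necessary, this component is $R_B$.

A leaf of $L_i$ is the second entry of exactly $|L_1|+\dots+|L_{i-1}|$ pairs of $R_B$. This number increases strictly with $i$, so the computed list is $L_1,\dots,L_m$. Since there are no triangles, the vertex or cycle drawn for the list is $B$.

Every blob has at least two children in the tree of blobs, so different blobs have different sets of leaves below them. The child of $B$ towards $L_i$ is thus either the single leaf of $L_i$ or the unique blob whose list has union $L_i$. Likewise, the neighbor of $\rho$ is the unique blob whose list has union $X$. These are the joins that *PGE* makes.

On any input, building the graph takes $O(Mn^3)$ time and finding its components takes $O(n^3)$ time. There are $O(n)$ lists, and each can be formed and compared with the unions of all the others in $O(n^2)$ time. ∎

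**Theorem 3.** *If all cycles have length at least six, QBTE is a polynomial-time, statistically consistent estimator of $N$.*

*Proof.* For consistency, we may again assume $Q=Q(N_r)$.

*Step 1.* A cut edge of $N$ lies in every contained tree, so its bipartition is clean. Conversely, let $A|A'$ be clean, with $\rho\in A'$ and $|A|\ge2$. No edge of the pair graph leaves $A\times A$, since it would come from a quartet tree $ab|c\rho$ with $a,c\in A$ and $b\in A'$. If $B$ is the lowest common ancestor of $A$, then $A\times A$ meets $R_B$, and so contains $R_B$ by Lemma 1. Hence $A=L[1,m]$, which is one side of a cut edge. The SN-tree is therefore the tree of blobs.

*Step 2.* Consider the labels of one cycle. Deleting an optional edge puts them in order along a path, and the quartet tree on any four separates the first two from the last two. The non-bottom labels have the same order on all three paths, so any four of them have just one tree.

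Now let $u,x,y,z$ be labels in cyclic order, with $u$ a bottom label. Deleting the two cycle edges at $u$, one at a time, gives $ux|yz$ and $xy|zu$. No deletion gives $uy|xz$. As there are at least four non-bottom labels, Step 2 identifies the bottom labels correctly. Moreover, of any three labels other than $u$, the middle one is the one that $Q$ never pairs with $u$ against the other two. So $Q$ forces the order of the path and the placement of both bottom labels, and the cycle is recovered.

*Running time.* *QTC* and Step 2 inspect polynomially many sets of four leaves. For Step 1, we recall the standard incremental argument (cf. [2]), valid for any $Q$. Two bipartitions are *compatible* if a side of one is disjoint from a side of the other. Clean bipartitions are compatible, since otherwise a leaf from each of the four intersections would contradict cleanness. Pairwise compatible bipartitions of $k$ leaves, including those that cut off single leaves, are the bipartitions of a unique tree without degree-two vertices; there are fewer than $2k$ of them, and the tree can be built in polynomial time [11, Chapter 3]. Removing a leaf from a clean bipartition leaves a clean bipartition or an empty side. We can therefore add the leaves one at a time, each time testing the two extensions of every clean bipartition and adding the bipartition that cuts off the new leaf. ∎

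**Corollary 1.** *If (A3) also holds, then $N_r$ has a polynomial-time, statistically consistent estimator.*

*Proof.* Attach a new leaf $\rho$ to the root of $N_r$ and forget directions, obtaining a network $N^+$. Its non-leaf vertices have degree three, and its cycles are disjoint and have three optional edges each. So Lemma 1 applies to it.

Record $ab|c\rho$ whenever a homoplasy-free phonological character has state $1$ at $a,b$ and state $0$ at $c$. The leaves in state $1$ form a cluster of $N^+$, so a contained tree displays this quartet tree. By (A3) and a union bound, all displayed quartet trees containing $\rho$ are recorded with probability tending to $1$. On this input, *PGE* returns $N^+$, as in the proof of Theorem 2.

The root is the neighbor of $\rho$. The test for bottom labels in Theorem 3 identifies the contact edges. The remaining edges form the genetic tree, which we direct away from the root after deleting $\rho$. Each step takes polynomial time. ∎
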